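# Peeling Off Adversarial Patches: A Sparse Fourier Transform Beyond the Uncertainty Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $n$-pixel image with $k$ large Fourier coefficients can be recovered from $t$ arbitrarily corrupted pixels when $kt=O(n)$, and in general no further. We show that this barrier disappears when the corruption is a patch. Suppose that a bounded number of square patches sit at unknown positions, with total side length at most, say, 49% of the image's side. We recover the image for all $k$ up to a constant fraction of $n$, with error $\exp(O(1+\sqrt{kt/n}))$ times the norm of the spectral tail. The exponent is optimal up to a constant factor, even for the task of locating the patch. The algorithm is deterministic and runs in polynomial time, and in near-linear time whenever the error factor is polynomial. For an unbounded number of $\ell\times\ell$ patches, we show that the barrier moves to $kt\approx\ell n$, and we reach it efficiently up to logarithmic factors. The algorithms cover the Discrete Fourier and Cosine transforms in every fixed dimension.

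## 1 Introduction

Physical attacks on image classifiers often overwrite a contiguous region, as the adversarial patch of Brown et al. [BMR+17] does. Bafna, Murtagh and Vyas [BMV18] proposed to undo $L_0$ attacks by exploiting the approximate sparsity of images in a Fourier basis. Their algorithm estimates $k$ large coefficients in the presence of $t$ corrupted pixels, provided $kt=O(n)$. The Dirac comb shows that this condition is needed for general corruptions [DS89].

Effective patches are too large for that guarantee. For this reason [BMV18, Section 4.2] sets recovery aside and proposes a heuristic for locating the patch. However, a patch looks nothing like a comb. We ask: *how large a patch can be removed efficiently, at what cost in accuracy, and is locating it any easier?*

Write $K=kt/n$. For two-dimensional images our answers are as follows.

- **Few patches.** Efficient recovery is possible even when $k$ and $t$ are both proportional to $n$. For large $K$, the optimal ratio of error to spectral tail is $\exp(\Theta(\sqrt K))$.
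- **Many patches.** If patches of side $\ell$ cover at most a small constant fraction of the image, efficient recovery is possible up to $K\approx\ell/\log^2n$. Recovery can be impossible at $K=\ell$. Once there are enough patches to cross the image, the optimal exponent is $K$, up to logarithmic factors.
- **Locating is no easier.** In the worst case, locating one patch requires the same exponent as removing it.

Section 2 states the results and discusses earlier work. Section 3 proves the main theorem, Section 4 treats many patches, and Section 5 proves the lower bounds.

**Notation.** Signals are indexed by $\mathbb Z_d^D$, with $d\ge2$ and $n=d^D$. The matrix $F$ is either the unitary DFT or the orthonormal DCT-II, applied along every axis, and $\hat x=Fx$. We write $\|\cdot\|$ for the $L_2$ norm. The quantity $\mathrm{tail}_k(x)$ is the norm of $\hat x$ after its $k$ largest entries are deleted. A *cube* of side $\ell\le d$ is a product of $D$ intervals of $\ell$ consecutive indices. Intervals may wrap around for the DFT but not for the DCT. We put $\chi(u)=\exp(2\pi\mathrm iu)$, and $\|u\|_{\mathbb T}$ is the distance from $u$ to the nearest integer. Running times count exact arithmetic operations and comparisons, with roots of unity given.

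## 2 Overview

### 2.1 Patch-Robust Sparse Fourier Transform

**Problem Setup:** An *$(h,\ell)$-corruption* is a vector supported on a union of $h$ cubes of side $\ell$. Its values are arbitrary, so the patches may have any shape inside those cubes. Throughout, $k\ge1$ and
$$t=h\ell^D,\qquad K=kt/n.$$

**Problem 2.1 (Main Problem).** Given $k,h,\ell$ and $y=x+e$, where $e$ is an $(h,\ell)$-corruption at unknown positions, approximate $x$ with error proportional to $\mathrm{tail}_k(x)$.

**Related Work:** The worst-case guarantees of [BMV18], of its extension [DH19], and of coherence-based methods [SKPB12] require $K=O(1)$. As [DH19] notes, this hypothesis appears in Lemma 3.6 of [BMV18] and is needed for the main theorem there. Dragotti and Lu [DrL14] apply Prony's method to an uncorrupted interval, and allow corruptions made of localized atoms. Their argument reaches $K\approx\ell$ for exactly sparse, noiseless, one-dimensional signals.

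In the frequency domain, a patch becomes a band-limited function and the large coefficients of $x$ become outliers. Donoho and Logan [DoL92] remove such outliers by $L_1$ minimization when they have low density at the Nyquist scale, which here is $d/\ell$. See [HL22] for higher dimensions. For clustered spectra this again means $K=O(1)$.

Beyond that scale, the uncertainty inequalities of Nazarov [Naz93], Kovrijkine [Kov01] and Jaming [Jam07] have exponential constants in the continuous setting. They anticipate the form of our exponents, but give no efficient way to find the outliers. Exponential ill-conditioning of contiguous Fourier submatrices is also well known [Bar22].

Noisy recovery from one clean box of samples is the subject of super-resolution [Don92, LL21, KDB23]. This does not solve our problem. A box that avoids a patch also avoids a coordinate hyperplane, whose indicator has at most $d$ nonzero coefficients. Hence any method that reads only one clean box of a two-dimensional image fails by $k=\sqrt n$.

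**Our Techniques:** We estimate $Fe$ with a nonlinear filter acting on $Fy$. At each frequency, the filter reads a short arithmetic progression whose step is about $d/\ell$. It uses Prony's method to subtract the outlier, if any, at the center. Running it along each axis in turn means that it fails only where a $D$-dimensional grid contains many outliers. This is the source of the exponent $K^{1/D}$.

The failures have low density at the Nyquist scale, even when the original outliers do not. They can therefore be removed by thresholding. The resulting map $\Phi_\theta$ drives the iteration below. Its ingredients, including a list of $O(1)$ *guesses* about the patch positions, are defined in Section 3.

> **Algorithm 1: Patch removal.**
> **Input:** $y$, the parameters $k,h,\ell$, and an iteration count $T\ge1$.
> 1. For each guess $\mathcal G$, with its phase $\theta$ and projection $\Pi_{\mathcal G}$, set $e^{[0]}=0$ and compute, for $0\le i<T$,
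> $$e^{[i+1]}=\Pi_{\mathcal G}\Big(e^{[i]}+F^{-1}\Phi_\theta\big(F(y-e^{[i]})\big)\Big).$$
> 2. Among the candidates $y-e^{[T]}$, return the one with the smallest score.

Several ideas here are borrowed. The outer iteration is model-based thresholding [BCDH10], and selecting the sparsest candidate follows [BMV18]. Decoding one axis at a time comes from product codes [Eli54]. Sampling a spectrum on lattices underlies [Naz93]. The primes, windows and medians of Section 4 are familiar from sparse Fourier algorithms [Iwe10, HIKP12].

**Theorem 2.2 (Main Theorem).** *Fix $D,h\ge1$ and $\gamma\in(0,1/4]$. There are $c,C>0$, depending only on these, such that the following holds whenever $h\ell\le(\frac12-\gamma)d$ and $k\le cn$. For every $x$ and every $(h,\ell)$-corruption $e$, the output $\tilde x$ of Algorithm 1 satisfies*

1. $\|\tilde x-x\|\le\exp\big(C(1+K^{1/D})\big)\,\Delta$,
2. $\|F\tilde x-\hat x\|_\infty\le\sqrt{t/n}\,\exp\big(C(1+K^{1/D})\big)\,\Delta$,

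*where $\Delta=\mathrm{tail}_k(x)+2^{-T}\|y\|$. The running time is $O\big(Tn(\log n+K^{3/D})\big)$.*

*Moreover, $\mathrm{tail}_k(x)$ may be replaced by $\|\hat x-s\|$ for any $s$ that has at most $k$ nonzero entries in each cube of side $R=\lceil(k/c)^{1/D}\rceil$.*

For $K=O(1)$, part 2 is the $L_\infty$–$L_2$ rate of [BMV18]. We compare whole spectra because the set of top $k$ indices is unstable under near-ties. The last sentence of the theorem shows that the cost depends only on how crowded the spectrum is locally.

### 2.2 Defending against many patches

The constants in Theorem 2.2 depend on $h$. Our second algorithm allows any number of patches, and so also covers irregular shapes drawn with a brush of width $\ell$.

**Theorem 2.3.** *There are $c,C>0$, depending only on $D$, such that the following holds if $t\le cn$ and $1\le K\le c\ell/\log^2n$. A deterministic algorithm running in time $Tn^{O(1)}$ returns, for every $x$ and every $(h,\ell)$-corruption, a vector $\tilde x$ with*
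$$\|\tilde x-x\|\le\exp(CK\log^2n)\,\big(\mathrm{tail}_k(x)+2^{-T}\|y\|\big).$$

### 2.3 Limits on removing and locating patches

A decoder, efficient or not, has *factor* $A$ if $\|\tilde x-x\|\le A\,\mathrm{tail}_k(x)$ for all $x$ and all $(h,\ell)$-corruptions.

**Theorem 2.4.** *Let $k\le n$. There is $c>0$, depending only on $D$, with the following properties.*

1. *For $h=1$, every decoder has factor at least $c\exp(cK^{1/D})$, even if it knows the position of the patch. For the error $\|F\tilde x-\hat x\|_\infty$, the lower bound is $c\sqrt{t/n}\exp(cK^{1/D})$.*
2. *Let $h=1$ and $\ell\le d/4$. Suppose a rule always outputs a cube of side $\ell$ outside which $e$ has norm at most $A\,\mathrm{tail}_k(x)$. Then $A\ge c\exp(cK^{1/D})$.*
3. *If $h\ge\lceil d/\ell\rceil^{D-1}$ and $t\le n$, every decoder has factor at least $c\exp(cK)$.*
4. *If $h\ell\ge d/2$ and $k\ge n/d$, no decoder has a finite factor.*
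5. *For the DFT, let $\ell$ and $b$ divide $d$, with $b\ell\le d$. If $h=b(d/\ell)^{D-1}$ and $k=d/b$, then $K=\ell$ and no decoder has a finite factor.*

Thus the order of the exponent and the threshold $\frac12$ in Theorem 2.2 are both optimal. Theorem 2.3 loses at most a factor $O(\log^2n)$ in its range. It loses at most the same factor in its exponent when part 3 applies. We do not determine the exponent for unbounded $h$ below the range of part 3. We also do not optimize constants or make claims about classifier accuracy.

The flatness of $F$, which suffices in [BMV18], is not enough for these results. The indicator of a dyadic cube with $t$ points has $n/t$ nonzero Hadamard coefficients. For the Hadamard transform, one patch therefore already prevents recovery at $K=1$.

## 3 Proof of Main Result

Until the last step, $F$ is the DFT:
$$Fz(\xi)=n^{-1/2}\sum_pz(p)\chi(-p\cdot\xi/d).$$
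We begin with two tools of a standard kind, proved in the form we need.

The first is Prony's method on a grid. Let $1\le\kappa<N$, $\omega=\chi(1/N)$ and $L=N^\kappa/\kappa!$. Note that $L\ge N\ge\kappa+1$. For $j\in S\subseteq\mathbb Z_N$, let
$$\mathcal L_{S,j}(X)=\prod_{i\in S\setminus\{j\}}\frac{X-\omega^i}{\omega^j-\omega^i}.$$
Given $\mu=(\mu_0,\dots,\mu_{2\kappa-1})$, define $\mathrm{Prony}(\mu)$ as follows.

1. Find a nonzero polynomial $U(X)=\sum_{r=0}^\kappa U_rX^r$ with $\sum_rU_r\mu_{a+r}=0$ for $0\le a<\kappa$. One exists because there are more unknowns than equations.
2. Let $\Omega\subset\mathbb Z_N$ consist of $\kappa$ indices $j$ with the smallest values of $|U(\omega^j)|$.
3. Write $\mathcal L_{\Omega\cup\{0\},0}(X)=\sum_a\pi_aX^a$ and return $\sum_a\pi_a\mu_a$.

This takes $O(N^3)$ operations, and $\mathrm{Prony}(0)=0$.

**Lemma 3.1.** *If $\tau\in\mathbb C^{\mathbb Z_N}$ is $\kappa$-sparse and $|\mu_a-\sum_j\tau_j\omega^{aj}|\le\eta$ for $0\le a<2\kappa$, then $|\mathrm{Prony}(\mu)-\tau_0|\le L^5\eta$.*

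*Proof.* Write $\|\cdot\|_1$ for the sum of the moduli of a polynomial's coefficients. Let $|S|=r+1\le\kappa+1$. Among the other elements of $S$, the $i$th nearest to $j$ is at cyclic distance at least $i/2$. The corresponding chord has length at least $2i/N$. Hence
$$\|\mathcal L_{S,j}\|_1\le\frac{2^r}{(2/N)^r\,r!}\le L.$$

Scale $U$ so that $\|U\|_1=1$. Its defining equations give $|\sum_j\tau_jU(\omega^j)\omega^{aj}|\le\eta$ for $a<\kappa$. Combining these inequalities with the coefficients of $\mathcal L_{\operatorname{supp}\tau,j}$, which has degree less than $\kappa$, gives
$$|\tau_jU(\omega^j)|\le L\eta\qquad(j\in\operatorname{supp}\tau).$$

For $j\notin\Omega$, interpolate $U$ on $\Omega\cup\{j\}$. The choice of $\Omega$ gives $1\le(\kappa+1)L|U(\omega^j)|$, so $|\tau_j|\le(\kappa+1)L^2\eta$.

Finally, the returned value is within $L\eta$ of
$$\tau_0+\sum_{j\notin\Omega\cup\{0\}}\tau_j\,\mathcal L_{\Omega\cup\{0\},0}(\omega^j).$$
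Its error is therefore at most $L\eta+\kappa(\kappa+1)L^3\eta\le L^5\eta$. ∎

The second tool is a large sieve inequality, proved by Gallagher's method [Gal67]. We use three partitions of $\mathbb Z_d^D$ into boxes, each obtained by cutting every axis into consecutive intervals.

- *Tiles* partition the pixels. Their intervals have length $\ell$, except that the last may be shorter.
- *Blocks* partition the frequencies in the same way, with length $R$.
- *Cells* partition the frequencies, with all lengths in $[q,2q)$ for a given integer $1\le q\le d$.

A cube of side $\ell$ meets at most $3^D$ tiles. Likewise, a cube of side $R$ meets at most $3^D$ blocks.

**Lemma 3.2.** *If $q\ell\le d$ and $z$ is supported on $m$ tiles, then*
$$\sum_{\text{cells }I}\max_I|Fz|^2\le m(42/q)^D\|z\|^2.$$

*Proof.* By Cauchy–Schwarz it suffices to treat one tile. Let its center be $o\in\mathbb R^D$ and put $g=Fz$. Let $\delta_i$ be the $i$th unit vector, and define
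$$\nabla_ig(\xi)=\chi(o_i/d)\,g(\xi+\delta_i)-g(\xi).$$
This operation multiplies $z$ by a function of modulus at most $\pi\ell/d\le\pi/q$ on the tile.

In one dimension, any function $f$ and cell $I$ satisfy $\max_I|f|\le\min_I|f|+\sum_I|\nabla f|$. Thus
$$\max_I|f|^2\le\frac2q\sum_I|f|^2+4q\sum_I|\nabla f|^2.$$
Apply this in each coordinate in turn and sum over the cells. By Parseval's identity,
$$\sum_I\max_I|g|^2\le\sum_{S\subseteq\{1,\dots,D\}}\Big(\frac2q\Big)^{D-|S|}(4q)^{|S|}\Big\|\Big(\prod_{i\in S}\nabla_i\Big)g\Big\|^2\le\Big(\frac{2+4\pi^2}q\Big)^D\|z\|^2.\qquad∎$$

**Parameters.** Assume $h\ell\le(\frac12-\gamma)d$, and fix an integer $1\le R\le d$. Put
$$W=\lceil3h/\gamma\rceil,\qquad\beta=\frac1{4W},\qquad m=2(3h)^D.$$
Choose $\alpha\in(0,\beta/2]$ with $7D\alpha\log(3/\alpha)\le\beta^2$. Choose $N_0\ge1/\alpha$ with $D\exp(-2\beta^2N_0)\le1/24$. Let $\epsilon=(\alpha/252)^D/(512m)$. All of these depend only on $D,h,\gamma$.

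Next let $q=\lfloor(\frac12-\gamma)d/(h\ell)\rfloor\ge1$, so that $d/(8h\ell)\le q\le d/\ell$. Let $N=2\rho+1$ be the least odd integer that is at least $\max(N_0,R/q)$. Put
$$\kappa=\lfloor\alpha N\rfloor,\qquad b=\lfloor\epsilon(6q/\alpha)^D\rfloor,\qquad A=3\exp(\beta^2N).$$
Since $L\le(3N/\kappa)^\kappa\le(3/\alpha)^{\alpha N}$, we have
$$L^{7D}\le\exp(\beta^2N),\qquad N=O(1+R\ell/d).\tag{1}$$

**Definition 3.3.** A vector $s$ is *$\epsilon$-thin* if it has at most $\epsilon R^D$ nonzero entries in every cube of side $R$. For $\theta\in(\mathbb R/\mathbb Z)^D$, a vector $z$ is *$\theta$-confined* if it is supported on at most $m$ tiles and
$$\|qp_i/d-\theta_i\|_{\mathbb T}\ge2\beta\qquad\text{for all }p\in\operatorname{supp}z\text{ and all }i.$$

**The filter.** Let $\phi_j=\binom{2\rho}{\rho+j}/\binom{2\rho}{\rho}$. For each axis $i$ and each $0\le a<2\kappa$, define
$$M_{i,a}f(\xi)=\sum_{|j|\le\rho}\phi_j\,\chi(j\theta_i)\,\omega^{aj}f(\xi+qj\delta_i),$$
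$$\mathcal P_if(\xi)=f(\xi)-\mathrm{Prony}\big((M_{i,a}f(\xi))_a\big).$$
To obtain $\Phi_\theta f$, compute $\mathcal P_D\cdots\mathcal P_1f$ and set the $b$ entries of largest modulus in each cell to zero. This is possible because $b\le q^D$.

**Lemma 3.4.** *If $z$ is $\theta$-confined and $s$ is $\epsilon$-thin, then for every $\nu$,*
$$\|\Phi_\theta(Fz+s+\nu)-Fz\|\le\tfrac14\|z\|+A\|\nu\|.$$

*Proof.* Put $g=Fz$ and $\zeta=\exp(-3\beta^2N)$.

*Step 1: the operators $M_{i,a}$ nearly annihilate $g$.* Applying $M_{i,a}$ to $g$ multiplies $z(p)$ by
$$4^\rho\binom{2\rho}{\rho}^{-1}\cos^{2\rho}(\pi u),\qquad u=\theta_i+a/N-qp_i/d.$$
Since $a/N\le2\alpha\le\beta$, we have $\|u\|_{\mathbb T}\ge\beta$ on the support of $z$. The prefactor is at most $N$. Also $\cos(\pi\beta)\le\exp(-\pi^2\beta^2/2)$ and $\rho\ge N/3$. This proves the first of the bounds
$$\|M_{i,a}g\|\le N\zeta\|z\|,\qquad\|M_{i,a}f\|\le N\|f\|\quad\text{for all }f.\tag{2}$$
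The second holds because $0\le\phi_j\le1$.

*Step 2: the error outside a bad set.* Let $f_0=g+s+\nu$ and $f_i=\mathcal P_if_{i-1}$. Let $B_0=\operatorname{supp}s$ and
$$B_i=\{\xi:\ \xi+qj\delta_i\in B_{i-1}\text{ for more than }\kappa\text{ integers }j\text{ with }|j|\le\rho\}.$$
Put $s_0=s$ and $\nu_0=\nu$. For $i\ge1$, let $s_i$ and $\nu_i$ be the parts of $f_i-g$ on and off $B_i$.

If $\xi\notin B_i$, the vector $\tau_j=\phi_j\chi(j\theta_i)s_{i-1}(\xi+qj\delta_i)$ is $\kappa$-sparse, and $\tau_0=s_{i-1}(\xi)$. Lemma 3.1 gives
$$|\nu_i(\xi)|\le|\nu_{i-1}(\xi)|+L^5\sum_a|M_{i,a}(g+\nu_{i-1})(\xi)|.$$
By (2) and $2\kappa+1\le N\le L$, it follows that $\|\nu_i\|\le L^7(\|\nu_{i-1}\|+\zeta\|z\|)$. Iterating and using (1),
$$\|\nu_D\|\le L^{7D}\big(\|\nu\|+D\zeta\|z\|\big)\le\tfrac A3\|\nu\|+\tfrac1{24}\|z\|.\tag{3}$$

*Step 3: each cell has at most $b$ bad points.* By induction on the axes, each $\xi\in B_D$ has at least $(\kappa+1)^D>(\alpha N)^D$ integer vectors $j\in[-\rho,\rho]^D$ with $\xi+qj\in B_0$.

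Fix a cell $I$, and extend $B_0$ periodically to $\mathbb Z^D$. The points $\xi+qj$ with $\xi\in I$ lie in a box of side $2qN$. Each is represented at most $2^D$ times, because the sides of $I$ are shorter than $2q$. Since $qN\ge R$, the box is covered by at most $(3qN/R)^D$ cubes of side $R$. Thinness gives
$$|B_D\cap I|\,(\alpha N)^D\le2^D\epsilon(3qN)^D,$$
so $|B_D\cap I|\le b$.

*Step 4: thresholding.* Let $Z$ be the set of entries that are set to zero. Put $B=B_D$ and $v=g+\nu_D$, so that $f_D=v$ off $B$. In each cell, $Z\setminus B$ has at least as many points as $B\setminus Z$, and its entries are at least as large. Hence $\|f_D1_{B\setminus Z}\|\le\|v1_{Z\setminus B}\|$. Since
$$\Phi_\theta f_0-v=f_D1_{B\setminus Z}-v1_{B\cup Z},$$
we obtain
$$\|\Phi_\theta f_0-g\|\le2\|v1_{B\cup Z}\|+\|\nu_D\|\le2\|g1_{B\cup Z}\|+3\|\nu_D\|.$$
The set $B\cup Z$ has at most $2b$ points per cell. By Lemma 3.2,
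$$\|g1_{B\cup Z}\|^2\le2bm(42/q)^D\|z\|^2\le\|z\|^2/256.$$
Together with (3), this proves the lemma. ∎

Since $\Phi_\theta(0)=0$, applying the lemma to $Fz-s-\nu$ gives an uncertainty principle. If $z$ is $\theta$-confined and $s$ is $\epsilon$-thin, then
$$Fz=s+\nu\quad\Longrightarrow\quad\|z\|\le2A\|\nu\|.\tag{4}$$

**Guesses and scores.** Divide $\mathbb R/\mathbb Z$ into $W$ equal half-open arcs. A *guess* $\mathcal G$ selects fewer than $W/2$ arcs for each axis, so there are at most $2^{WD}$ guesses. Its phase $\theta_i$ is the midpoint of an arc not selected for axis $i$.

Let $\mathcal M_{\mathcal G}$ be the set of vectors supported on at most $m/2$ tiles, and only on pixels $p$ for which every $qp_i/d$ lies in an arc selected for axis $i$. The map $\Pi_{\mathcal G}$ deletes the pixels that violate the second condition, and then keeps the $m/2$ tiles of largest norm. It returns a nearest point of $\mathcal M_{\mathcal G}$.

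Let $c_0=4^{-D}\epsilon$. The *score* of a candidate is the norm of its transform after deleting the $\lfloor c_0R^D\rfloor$ largest entries of each block, or all entries if the block has fewer.

*Proof of the main theorem.* We first work under two assumptions:

- $e$ is supported on $J_1\times\dots\times J_D$, where each $J_i$ is a union of $h$ intervals of length $\ell$;
- $\hat x=s+\nu$, where $s$ is $c_0$-thin.

Put $\Delta=\|\nu\|+2^{-T}\|y\|$.

*One guess converges.* The map $p\mapsto qp/d$ sends an interval of length $\ell$ into an arc of length at most $(\frac12-\gamma)/h$. So the image of $J_i$ meets at most $(\frac12-\gamma)W+2h<W/2$ of the $W$ arcs. Thus $e\in\mathcal M_{\mathcal G}$ for some guess $\mathcal G$.

For this guess, $z=e-e^{[i]}$ is $\theta$-confined and $F(y-e^{[i]})=Fz+s+\nu$. Passing to a nearest point of $\mathcal M_{\mathcal G}$ at most doubles the distance to $e$. Lemma 3.4 therefore gives
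$$\|e^{[i+1]}-e\|\le\tfrac12\|e^{[i]}-e\|+2A\|\nu\|.$$
Applying (4) to $Fe=-s+(Fy-\nu)$ gives $\|e\|\le2A(\|y\|+\|\nu\|)$. Hence
$$\|e^{[T]}-e\|\le2^{-T}\|e\|+4A\|\nu\|\le6A\Delta.\tag{5}$$
The score of this candidate is at most $\|F(y-e^{[T]})-s\|\le7A\Delta$.

*The winning guess is accurate.* Let $\tilde x=y-\tilde e$ be the output. Its score is also at most $7A\Delta$. Thus $F\tilde x=s'+\nu'$, where $s'$ is $3^Dc_0$-thin and $\|\nu'\|\le7A\Delta$.

On each axis, the correct guess and the winning guess together select fewer than $W$ arcs. So $\tilde x-x=e-\tilde e$ is $\theta'$-confined for some $\theta'$. Its transform is $(s'-s)+(\nu'-\nu)$, and $s'-s$ is $\epsilon$-thin. By (4),
$$\|\tilde x-x\|\le16A^2\Delta,\qquad|\operatorname{supp}(\tilde x-x)|\le m\ell^D.\tag{6}$$

*Conclusion for the DFT.* Every $(h,\ell)$-corruption satisfies the first assumption. Take a constant $c\le c_0$ and $R=\lceil(k/c)^{1/D}\rceil\le d$. Any $s$ with at most $k$ nonzero entries per cube of side $R$ is $c_0$-thin. This includes the vector of the $k$ largest entries of $\hat x$.

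We have $R\ell/d\le2(K/c)^{1/D}$, so (1) and (6) prove part 1. The entries of $F$ are $O(n^{-1/2})$, so the support bound in (6) and Cauchy–Schwarz prove part 2. Each iteration takes $O(n\log n+nN^3)$ operations, and there are $O(1)$ guesses.

*The DCT.* Here we run the algorithm on the even extension of $y$. In one dimension this is defined by
$$(Ex)(p)=(Ex)(2d-1-p)=x(p)/\sqrt2\qquad(0\le p<d).$$
For $-d<\xi\le d$, the DFT of $Ex$ on $\mathbb Z_{2d}$ equals
$$d^{-1/2}\,\chi\big(\xi/(4d)\big)\sum_px(p)\cos\big(\pi(p+\tfrac12)\xi/d\big).$$
Thus $E$ is an isometry that places the DCT coefficient with index $\xi$ at the frequencies $\pm\xi$.

Apply $E$ along every axis. The extended corruption satisfies the first assumption with $2h$ and $2d$ in place of $h$ and $d$, so the size condition is unchanged. A $c$-thin DCT spectrum becomes a $2^Dc$-thin DFT spectrum. For small enough $c$, (6) therefore applies to the extension. We return the image of the output under $E^*$, which increases neither the norm nor the support size of the error. Both parts follow as before. ∎

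## 4 Proof for Many Patches

Many patches can meet every row and every column, so filtering one axis at a time no longer works. We sample the spectrum on a lattice instead, and take a median over all lattices in a polynomial-size family.

*Proof of Theorem 2.3.* Even extension multiplies each of $h,k,n$ by $2^D$, so it suffices to treat the DFT. We construct a map $\Psi$ with $\Psi(0)=0$ such that
$$\|\Psi(Fz+s+\nu)-Fz\|\le\tfrac14\|z\|+A\|\nu\|,\qquad A=\exp(O(K\log^2n)),\tag{7}$$
whenever $s$ is $k$-sparse and $z$ is supported on $2\cdot3^Dh$ tiles. Given $\Psi$, we run the iteration of Algorithm 1 once, using $\Psi$ and the projection that keeps the $3^Dh$ tiles of largest norm. The derivation of (4) and (5) then proves the theorem.

*The window.* Let $H=\lceil d/\ell\rceil$ and consider the nonnegative trigonometric polynomial
$$\Big(\frac{\sin\pi Hu}{H\sin\pi u}\Big)^{2\ell}.$$
Its degree is $\ell(H-1)<d$. Its coefficients are nonnegative and sum to 1. The central one is the largest, so it is at least $1/(2d)$. Divide by this coefficient to get $\varphi(u)=\sum_{|j|<d}\phi_j\chi(ju)$. Then $0\le\phi_j\le\phi_0=1$, and
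$$0\le\varphi\le2d,\qquad\varphi(u)\le2d\,4^{-\ell}\quad\text{if }\|u\|_{\mathbb T}\ge\ell/d.\tag{8}$$
For $j\in\mathbb Z^D$ with $\|j\|_\infty<d$, write $\phi(j)=\prod_i\phi_{j_i}$.

*The estimator.* Put
$$Q=\Big\lfloor\frac n{40\cdot15^Dt}\Big\rfloor,\qquad\kappa=\lceil C_1K\log n\rceil,\qquad N=20D\kappa^2d,$$
where $C_1$ is a large constant depending on $D$. For small $c$ we have $Q\ge2$. Define $\omega$ and $L$ from $N$ and $\kappa$ as before.

A *seed* consists of four independent uniform choices: a prime $P\in(Q,2Q]$, a vector $w\in\{0,\dots,P-1\}^D$, a vector $v\in\{1,\dots,10\kappa\}^D$, and a pixel $o$. For each seed and $0\le a<2\kappa$, let
$$M_af(\xi)=\sum_{\|j\|_\infty<d,\ P\,\mid\,w\cdot j}\phi(j)\,\chi(j\cdot o/d)\,\omega^{a\,v\cdot j}f(\xi+j).$$
Let $\Psi f(\xi)$ be the median of $f(\xi)-\mathrm{Prony}((M_af(\xi))_a)$ under the distribution of the seed, taking real and imaginary parts separately. Both $N$ and the number of seeds are $n^{O(1)}$. So $\Psi$ can be computed deterministically in polynomial time.

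*Most seeds avoid the corruption.* Call a seed *clean* if each point $o+drw/P\in(\mathbb R/d\mathbb Z)^D$, for $0\le r<P$, is at $L_\infty$ distance more than $2\ell$ from $\operatorname{supp}z$. For fixed $P,w,r$, at most $(5\ell)^D$ choices of $o$ bring this point within $2\ell$ of a given tile. Hence a seed fails to be clean with probability at most
$$2Q\cdot2\cdot3^Dh\cdot(5\ell)^D/n\le1/10.$$

Applying $M_a$ to $Fz$ multiplies $z(p)$ by
$$\frac1P\sum_{r=0}^{P-1}\prod_{i=1}^D\varphi\Big(\frac{o_i-p_i}d+\frac{rw_i}P+\frac{av_i}N\Big).$$
We have $av_i/N\le1/d$. So for a clean seed and $p\in\operatorname{supp}z$, each product has an argument at distance at least $\ell/d$ from the integers. By (8) and $0\le\phi(j)\le1$, a clean seed satisfies
$$\|M_a(Fz+\nu)\|\le(2d)^D\big(4^{-\ell}\|z\|+\|\nu\|\big).\tag{9}$$

*Most seeds see few outliers.* Fix $\xi$. At most $2^Dk$ nonzero vectors $j$ with $\|j\|_\infty<d$ have $s(\xi+j)\ne0$. Say that such a vector *survives* if $P\mid w\cdot j$.

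A nonzero coordinate of $j$ has at most $\log d/\log Q$ prime factors above $Q$. By Chebyshev's bound, there are $\Omega(Q/\log Q)$ primes in $(Q,2Q]$. If $P$ does not divide that coordinate, $j$ survives with probability $1/P$. So $j$ survives with probability $O(\log n/Q)$.

For large $C_1$, the expected number of survivors is therefore at most $\kappa/10$. With probability at least $9/10$ there are fewer than $\kappa$ of them. Given this, with probability at least $9/10$ none has $v\cdot j=0$, since each does so with probability at most $1/(10\kappa)$. Because $|v\cdot j|<N$, none then has $v\cdot j\equiv0\pmod N$.

When both events hold, grouping terms by $v\cdot j\bmod N$ gives $M_as(\xi)=\sum_r\tau_r\omega^{ar}$, where $\tau$ is $\kappa$-sparse and $\tau_0=s(\xi)$.

*The median.* For every $\xi$, with probability at least $7/10$ the seed is clean and Lemma 3.1 applies with this $\tau$. The real and imaginary parts of the median lie within the ranges given by these seeds. Therefore, for $f=Fz+s+\nu$,
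$$|\Psi f(\xi)-Fz(\xi)|\le2|\nu(\xi)|+2L^5\sum_{\text{clean seeds}}\sum_a|M_a(Fz+\nu)(\xi)|.$$
The set of clean seeds does not depend on $\xi$. Taking norms, and using (9) and $L\le N^\kappa$, we get
$$\|\Psi f-Fz\|\le\exp(O(K\log^2n))\big(\|\nu\|+4^{-\ell}\|z\|\big).$$
Since $\ell\ge K\log^2n/c$, this gives (7) when $c$ is small enough. ∎

## 5 Proofs of the Lower Bounds

We use a standard spline bump that fits inside a patch and is almost sparse. In this section, constants depend only on $D$.

**Lemma 5.1.** *Let $k\le n$ and $\lambda=\ell k^{1/D}/d$. Every cube of side $\ell$ supports a vector $z$ with*
$$\hat z(0)=n^{-1/2},\qquad\|z\|\ge\ell^{-D/2},\qquad\mathrm{tail}_k(z)\le C\ell^{-D/2}\exp(-c\lambda).$$

*Proof.* We take $z$ to be a probability distribution on the cube, which gives the first two properties. Let $r=\lfloor(k^{1/D}-1)/2\rfloor$ and $\sigma=r\ell/d\ge(\lambda-3)/2$. If $\sigma<6$, then $\lambda<15$ and the uniform distribution works.

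Otherwise put $a=\lfloor\sigma/6\rfloor$, so that $1\le a\le\ell$, and put $H=\lfloor\ell/a\rfloor\ge\ell/(2a)$. Let $z_i$ be the distribution of a sum of $a$ independent uniform elements of $\{0,\dots,H-1\}$, translated into the $i$th side of the cube. Then $\|z_i\|^2\le1/H\le2a/\ell$.

Index DFT frequencies by $-d/2<\xi\le d/2$ and DCT frequencies by $0\le\xi<d$. In both cases, summing a geometric series gives
$$|\hat z_i(\xi)|\le\sqrt{2/d}\,\big(d/(H|\xi|)\big)^a\qquad(\xi\ne0).$$
Since $d/(Hr)\le2a/\sigma\le1/3$,
$$\sum_{|\xi|>r}|\hat z_i(\xi)|^2\le\frac4d\,9^{-a}\sum_{\xi>r}\frac{r^2}{\xi^2}\le\frac{4\sigma\,9^{-a}}\ell.$$

Take $z=z_1\otimes\dots\otimes z_D$. At most $k$ frequencies satisfy $\|\xi\|_\infty\le r$, so
$$\mathrm{tail}_k(z)^2\le4D\sigma(2a)^{D-1}9^{-a}\ell^{-D}.$$
As $a=\lfloor\sigma/6\rfloor$ and $\sigma\ge(\lambda-3)/2$, this proves the last property. ∎

*Proof of Theorem 2.4.* Suppose $z=e-e'$ for two $(h,\ell)$-corruptions. The input $y=e$ arises both from $x=0$ and from $x=z$. The first explanation forces the output to be $0$. The second then gives
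$$\|z\|\le A\,\mathrm{tail}_k(z).\tag{10}$$
The same argument applies to the error $\|F(\cdot)\|_\infty$. By the triangle inequality and letting $T\to\infty$, it also applies to guarantees with the extra term $2^{-T}\|y\|$.

1. Apply (10), in each norm, to the bump of Lemma 5.1, with $e'=0$. Here $\lambda=K^{1/D}$, and both explanations use the same cube.

2. Take bumps $z,z'$ on cubes whose first sides are $[0,\ell)$ and $[2\ell,3\ell)$, and let $y=z+z'$. A cube of side $\ell$ cannot meet both, so the rule misses one bump entirely. Declare that bump to be $e$ and the other to be $x$. Lemma 5.1 gives the bound.

3. The $h$ cubes can cover a slab $[0,w)\times\mathbb Z_d^{D-1}$, where
$$w=\ell\big\lfloor h/\lceil d/\ell\rceil^{D-1}\big\rfloor,\qquad t/(2^Dd^{D-1})\le w\le d.$$
Take $z$ supported on this slab and depending only on the first coordinate. Its spectrum lies on the first axis. If $k\ge d$, its tail is zero and (10) excludes every finite factor. Otherwise use the one-dimensional case of Lemma 5.1, with $\lambda=kw/d\ge2^{-D}K$, and apply (10).

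4. The indicator of a full line parallel to the first axis has at most $n/d$ nonzero coefficients. The line is covered by $2h$ cubes, so its indicator is a difference of two corruptions. This contradicts (10) for any finite $A$.

5. The indicator of $\{p:\ p_1\equiv0\pmod{d/b}\}$ has $d/b$ nonzero DFT coefficients. It is supported on $b$ hyperplanes, which are covered by $b(d/\ell)^{D-1}$ cubes. Again (10) fails for every finite $A$. Finally, $kt=(d/b)\cdot b\ell d^{D-1}=\ell n$. ∎

## References

- [Bar22] A. H. Barnett. How exponentially ill-conditioned are contiguous submatrices of the Fourier matrix? *SIAM Review* 64, 2022.
- [BCDH10] R. Baraniuk, V. Cevher, M. Duarte, C. Hegde. Model-based compressive sensing. *IEEE Trans. Inform. Theory* 56, 2010.
- [BMR+17] T. Brown, D. Mané, A. Roy, M. Abadi, J. Gilmer. Adversarial patch. arXiv:1712.09665.
- [BMV18] M. Bafna, J. Murtagh, N. Vyas. Thwarting adversarial examples: an $L_0$-robust sparse Fourier transform. *NeurIPS*, 2018. arXiv:1812.05013.
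- [DH19] J. Dhaliwal, K. Hambrook. Recovery guarantees for compressible signals with adversarial noise. arXiv:1907.06565.
- [DoL92] D. Donoho, B. Logan. Signal recovery and the large sieve. *SIAM J. Appl. Math.* 52, 1992.
- [Don92] D. Donoho. Superresolution via sparsity constraints. *SIAM J. Math. Anal.* 23, 1992.
- [DrL14] P. L. Dragotti, Y. M. Lu. On sparse representation in Fourier and local bases. *IEEE Trans. Inform. Theory* 60, 2014.
- [DS89] D. Donoho, P. Stark. Uncertainty principles and signal recovery. *SIAM J. Appl. Math.* 49, 1989.
- [Eli54] P. Elias. Error-free coding. *IRE Trans. Inform. Theory* 4, 1954.
- [Gal67] P. X. Gallagher. The large sieve. *Mathematika* 14, 1967.
- [HIKP12] H. Hassanieh, P. Indyk, D. Katabi, E. Price. Nearly optimal sparse Fourier transform. *STOC*, 2012.
- [HL22] S. Husain, F. Littmann. Concentration inequalities for Paley–Wiener spaces. arXiv:2210.10029.
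- [Iwe10] M. Iwen. Combinatorial sublinear-time Fourier algorithms. *Found. Comput. Math.* 10, 2010.
- [Jam07] P. Jaming. Nazarov's uncertainty principles in higher dimension. *J. Approx. Theory* 149, 2007.
- [KDB23] R. Katz, N. Diab, D. Batenkov. On the accuracy of Prony's method for recovery of exponential sums with closely spaced exponents. arXiv:2302.05883.
- [Kov01] O. Kovrijkine. Some results related to the Logvinenko–Sereda theorem. *Proc. Amer. Math. Soc.* 129, 2001.
- [LL21] W. Li, W. Liao. Stable super-resolution limit and smallest singular value of restricted Fourier matrices. *Appl. Comput. Harmon. Anal.* 51, 2021.
- [Naz93] F. Nazarov. Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type. *Algebra i Analiz* 5, 1993.
- [SKPB12] C. Studer, P. Kuppinger, G. Pope, H. Bölcskei. Recovery of sparsely corrupted signals. *IEEE Trans. Inform. Theory* 58, 2012.
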